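# Two Adversaries Suffice: A Short Proof of the Learnability Classification for Unknown Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

What can be learned about a system depends on how one may observe it and the models proposed for it. A recent manuscript makes this precise through 81 games, and decides for each whether one algorithm wins every instance. We give a short, self-contained proof of the whole classification. The answer depends on only two abilities: checking a proposed input-output pair, and obtaining an output for a given input. In these terms the classification consists of three one-line criteria. Two rules for selecting a candidate prove all 39 positive cases, and two adversaries prove all 42 negative cases.

## 1 Introduction

A scientist with a list of models for an unknown system may want to name a correct model, to produce a valid output for a new input, or to decide in addition whether that input has any output. The manuscript *The Learnability of an Unknown System From Input-Output Data*, cited here as LUS, calls these goals identification, prediction, and verification. It considers three ways of observing the system, three ways of observing the models, and three classes of maps. Its main result, stated as its Theorems 1–5, determines which of the resulting 81 games can always be won in the limit.

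How many arguments does this result need? For the negative cases, LUS uses three reductions to Gold's theorem and four diagonalizations. Each diagonalization builds an infinite sequence of problems, keeps their executions compatible, and then assembles one more problem on which the algorithm fails.

**Contribution and scope.** We prove the same classification under the same assumptions, and replace those seven arguments by two adversaries. Each runs the algorithm once. It maintains a discrepancy between the ground truth and the first candidate, and repairs that discrepancy whenever the algorithm contradicts the first candidate. An algorithm that contradicts it infinitely often is wrong each time. An algorithm that eventually follows it is following a wrong model. The three classes of maps are treated together, and no outside theorem is used.

### 1.1 Related work

LUS is the closest work and contains the only earlier proof of the classification that we know. We take several devices from it:

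- making the first candidate correct in the limit;
- withholding one element, and spoiling a candidate once it has been named;
- using unobserved prompts, untested outputs, and fibers of odd and even numbers;
- reading a finite fiber by active observation, and checking a candidate's answers against the ground truth.

What we add is the formulation by two abilities and the merging of the lower bounds. In particular, the two prediction lower bounds of LUS turn out to be one construction with two choices of a pair of sets.

Our first selection rule is identification by enumeration (Gold, 1967). Our second is the critical-language rule of Kleinberg & Mullainathan (2024), which LUS also adapts. We apply it to a single output instead of a whole fiber. One case of our first adversary is the classical argument that $\mathbb N$ and the sets $\mathbb N\setminus\{j\}$ cannot all be identified from positive data (see Jain et al., 1999).

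Acting whenever an algorithm gives a certain answer, and then asking whether this happens infinitely often, is standard in computability theory, as in movable-marker arguments (Soare, 1987). Anastasopoulos et al. (2026) use this dichotomy for safe generation. Charikar & Pabbaraju (2025) build membership oracles during a run to rule out non-uniform generation, and Racca et al. (2026) show that membership queries do not suffice for proper generation. Those results concern different games.

### 1.2 Assumptions and limitations

As in LUS, spaces are countable, observations are exact, some candidate is correct, and algorithms are deterministic. No convergence rate is claimed. Our algorithms are oracle Turing machines. Our lower bounds take both spaces to be $\mathbb N=\{1,2,\ldots\}$ and hold even against noncomputable strategies.

### 1.3 Summary of results

Section 2 defines when a side of the game is *checkable* and when the candidates are *evaluable*. Table 1 gives our three criteria and their meaning in each class. Its last three columns are exactly Theorem 4, Theorems 1–3, and Theorem 5 of LUS.

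Table 1: **The universally solvable games.** P, A, and Q denote passive, active, and testing observations. The ground truth is observed in mode $T$ and the candidates in mode $C$.

| Goal | Criterion | Single-valued | Finite-output | Possibly-infinite-output |
|---|---|---|---|---|
| Identification | both sides checkable | always | $T,C\in\{A,Q\}$ | $T=C=Q$ |
| Prediction | candidates evaluable, some side checkable | always | $C=A$ | $T=Q$, $C=A$ |
| Verification | candidates evaluable, ground truth checkable | always | $T\in\{A,Q\}$, $C=A$ | $T=Q$, $C=A$ |

## 2 What can an algorithm extract from its observations?

**Maps.** Let $\mathcal X$ and $\mathcal Y$ be nonempty countable sets with given enumerations. A map $\mathcal M$ assigns a *fiber* $\mathcal Mf\subseteq\mathcal Y$ to each $f\in\mathcal X$. Its *graph* $\{(f,g):g\in\mathcal Mf\}$ must be nonempty. In the *single-valued* class all fibers are singletons, in the *finite-output* class they are finite, and in the *possibly-infinite-output* class they are unrestricted.

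An instance has two *sides*: a ground truth $\mathcal M_*$ and candidates $\mathcal M_1,\mathcal M_2,\ldots$, all in the given class. It must be *realizable*, meaning that $\mathcal M_{j_*}=\mathcal M_*$ for some $j_*$.

**Observations.** Each side is observed in one of three modes.

- A *passive* observation of $\mathcal M$ returns the next pair in an enumeration of its graph.
- An *active* observation at a chosen $f$ returns the next element in an enumeration of $\mathcal Mf$, or $\perp$ if the fiber is empty.
- A *test* of a chosen pair $(f,g)$ reports whether $g\in\mathcal Mf$.

The adversary fixes the enumerations in advance, separately for each oracle. They are exhaustive. Finite sets are repeated cyclically, and infinite sets are listed without repetition.

**The games.** In each round the algorithm first observes the ground truth. In the prediction and verification games it then receives a *prompt* $f\in\mathcal X$. Finally it observes the candidates and answers. It may make any finite number of observations and gets no feedback. It *stalls* if it never finishes some round, and it *wins* if it does not stall and gives only finitely many wrong answers. A game is *universally solvable* if one deterministic algorithm wins for all instances, enumerations, and allowed prompts.

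**Definition 1.** *A side is checkable, and the candidates are evaluable, when the mode of observation appears in the corresponding entry below.*

| Class | Checkable | Evaluable |
|---|---|---|
| Single-valued | P, A, Q | P, A, Q |
| Finite-output | A, Q | A |
| Possibly-infinite-output | Q | A |

**Lemma 1.** *For a map $\mathcal M$ on a checkable side, finitely many observations decide whether $g\in\mathcal Mf$. For evaluable candidates, finitely many observations yield a value $a_j(f)$ that lies in $\mathcal M_jf$ if this fiber is nonempty and equals $\perp$ otherwise.*

*Proof.* A test does the first job and an active observation does the second. In the remaining entries the whole fiber can be found. For a finite fiber, observe actively until $\perp$ or a repetition appears. For a single-valued map, test outputs until one is accepted, or record the passive stream until it contains the input $f$. $\square$

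Our algorithms store $a_j(f)$ when it is first computed, so it never changes.

## 3 When is identification possible?

**The identification game.** The answer is an index $j$. It is correct if $\mathcal M_j=\mathcal M_*$.

**Theorem 1.** *Identification is universally solvable if and only if both sides are checkable.*

**Proof idea.** If both sides are checkable, name the first candidate not yet refuted. Otherwise one side can hide a missing element. The adversary makes this hole the only difference between $\mathcal M_*$ and $\mathcal M_1$, and moves it whenever the algorithm names another candidate.

The full proof is in Appendix B.

## 4 When is prediction possible?

**The prediction game.** Every prompt satisfies $\mathcal M_*f\ne\emptyset$. The answer is an index $j$ with an output $g\in\mathcal M_jf$. It is correct if $g\in\mathcal M_*f$.

**Theorem 2.** *Prediction is universally solvable if and only if the candidates are evaluable and at least one side is checkable.*

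**Proof idea.** A checkable ground truth refutes any candidate that answers wrongly. With checkable candidates, one can instead require that an output be accepted by all earlier candidates that fit the data. For the converse, the adversary gives $\mathcal M_*$ and $\mathcal M_1$ disjoint fibers at a new prompt. Following $\mathcal M_1$ is then wrong. Any other answer can be made wrong while the two maps are brought back into agreement.

The full proof is in Appendix C. It also shows that the single-valued case is sharp: allowing one empty fiber in one candidate already makes prediction impossible with passive or tested candidates.

## 5 When is verification possible?

**The verification game.** Prompts are arbitrary. The answer is either "empty," which is correct if $\mathcal M_*f=\emptyset$, or "nonempty" together with $j$ and $g\in\mathcal M_jf$, which is correct if $g\in\mathcal M_*f$.

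**Theorem 3.** *Verification is universally solvable if and only if the candidates are evaluable and the ground truth is checkable.*

**Proof idea.** Follow the first candidate whose answers have not been refuted. The two adversaries above cover all the negative cases.

The full proof is in Appendix D.

## 6 Conclusion

Substituting Definition 1 into Theorems 1–3 gives Table 1, and hence all 81 cases. The solvable games number 27 for single-valued maps, 9 for finite-output maps, and 3 for possibly-infinite-output maps. The class of maps matters only through which modes allow checking and evaluation.

## References

- A. Anastasopoulos, G. Ateniese, and E. M. Kornaropoulos. Safe language generation in the limit. arXiv:2601.08648, 2026.
- M. Charikar and C. Pabbaraju. Exploring facets of language generation in the limit. *COLT*, 2025. arXiv:2411.15364.
- E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
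- S. Jain, D. Osherson, J. Royer, and A. Sharma. *Systems That Learn*, 2nd edition. MIT Press, 1999.
- J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024. arXiv:2404.06757.
- LUS. *The Learnability of an Unknown System From Input-Output Data*. Manuscript, no authors listed.
- G. Racca, M. Valko, and A. Sanyal. Language generation with replay: A learning-theoretic view of model collapse. arXiv:2603.11784, 2026.
- R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.

## A Editing maps during the game

Our adversaries edit the maps while the algorithm runs. The next lemma converts such a run into a play against fixed maps and enumerations.

Take $\mathcal X=\mathcal Y=\mathbb N$ and fix an enumeration of $\mathbb N^2$. All our fibers will be empty, singletons, or infinite. Observations are answered from the current maps. An oracle enumerating an infinite graph or fiber returns the first current member that it has not yet returned.

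A number is *fresh* if it exceeds 1, all earlier fresh choices, and every number in the queries, replies, prompts, and answers so far.

**Lemma 2.** *Suppose that:*

1. *in each map, each pair is added or removed only finitely often, and never after it has been returned or tested for that map;*
2. *every graph, and every fiber that is edited after being actively observed, is infinite at all times and in the limit.*

*Then the run, whether or not it stalls, is also a run against the limit maps with suitable fixed enumerations.*

*Proof.* By condition 1 the limit maps exist and agree with all test results and returned elements. By condition 2, a fiber actively observed while empty or a singleton is never edited again, so those replies are legal.

Every other enumeration that is consulted returns distinct members of an infinite limit set. If it is consulted finitely often, extend its replies to a full enumeration. If it is consulted infinitely often, it is already exhaustive, because each member of the limit set is eventually always present and has finitely many predecessors. Order the unconsulted oracles arbitrarily. Given these enumerations and the same prompts, a deterministic algorithm repeats its run. $\square$

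## B Proof of the identification theorem

**Part I: The first unrefuted candidate.** Say that a pair *refutes* $j$ if it lies in exactly one of the graphs of $\mathcal M_*$ and $\mathcal M_j$. In round $t$, use Lemma 1 to check the first $t$ pairs of $\mathcal X\times\mathcal Y$ (all of them, if there are fewer) against $\mathcal M_*$. Then answer the least $j$ that none of these pairs refutes.

The search ends because $j_*$ is never refuted. Its result is eventually the least index that no pair refutes, since each of the finitely many smaller indices is eventually excluded. That index is correct.

**Part II: The first adversary.** Fix an algorithm and a side that is not checkable, called the *weak* side. By Definition 1 there are two possibilities.

- The weak side is passive and all finite-output maps are allowed. Represent a set $S\subseteq\mathbb N$ by the map with graph $S\times\{1\}$.
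- The weak side is active and infinite fibers are allowed. Represent $S$ by the map with graph $\{1\}\times S$.

Choose a fresh number $h$, the *hole*, and start from the appropriate row.

| Weak side | $\mathcal M_*$ | $\mathcal M_1$ | $\mathcal M_j$ for $j\ge2$ |
|---|---|---|---|
| Ground truth | $\mathbb N\setminus\{h\}$ | $\mathbb N$ | $\mathbb N\setminus\{j\}$ |
| Candidates | $\mathbb N$ | $\mathbb N\setminus\{h\}$ | $\mathbb N$ |

Call an answer $j\neq1$ a *dissent*. After each dissent, put the hole back into its set and remove a fresh number, which becomes the hole. In the second row, if $j$ has just been named for the first time, also remove a fresh number from $\mathcal M_j$ permanently.

Only the weak side is edited, and it is never tested. Only fresh numbers are removed, and each set misses at most one number at all times and in the limit. Hence Lemma 2 applies.

*If there are infinitely many dissents,* every hole is filled, so $\mathcal M_*=\mathcal M_1=\mathbb N$ in the limit. Every dissent names a set that misses a number, so every dissent is wrong.

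*If there are finitely many,* a last hole $h$ remains, so $\mathcal M_1\ne\mathcal M_*$. The instance is realized by $\mathcal M_h$ in the first row, and by any never-named $\mathcal M_j$ with $j\ge2$ in the second. The algorithm either stalls or eventually always gives the wrong answer 1.

In both cases it loses on a realizable instance. $\square$

## C Proof of the prediction theorem

**Part I: An output accepted by all earlier candidates.** Whenever the rules below supply no output, answer $(j,a_j(f))$ for the least $j$ with $a_j(f)\ne\perp$. Such a $j$ exists because $\mathcal M_{j_*}f\neq\emptyset$.

If the ground truth is checkable, use the verification algorithm of Appendix D, Part I.

Otherwise the candidates are both checkable and evaluable, so by Definition 1 the ground truth is passive. Observe it once per round. In round $t$, call $j\le t$ *consistent* if the graph of $\mathcal M_j$ contains every pair observed from $\mathcal M_*$. On prompt $f$, answer $(j,a_j(f))$ for the largest consistent $j$ such that $a_j(f)\ne\perp$ and

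$$
a_j(f)\in\mathcal M_if\quad\text{for every consistent } i\le j. \tag{1}
$$

By Lemma 1 this takes finitely many observations.

A candidate that misses a pair of $\mathcal M_*$ is eventually never consistent. So for all large $t$, the index $j_*$ is consistent, and the graph of every consistent $i\le j_*$ contains that of $\mathcal M_*$. Then $j_*$ qualifies whatever the prompt, and the chosen index satisfies $j\ge j_*$. Taking $i=j_*$ in (1) shows that the answer is correct.

**Part II: The second adversary.** Fix an algorithm. If the criterion fails, Definition 1 leaves two cases. In each we choose disjoint sets $U$ and $V$.

- **(a)** The candidates are not evaluable. Then they are not observed actively, and all finite-output maps are allowed. Put $U=\{1\}$ and $V=\emptyset$.
- **(b)** The candidates are evaluable and neither side is checkable. Then there are no tests, and infinite fibers are allowed. Let $U$ be the odd numbers and $V$ the even numbers.

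Start with $\mathcal M_*f=\mathcal M_1f=U$ for every $f$. Let $\mathcal M_2,\mathcal M_3,\ldots$ list the countably many maps obtained from this one by replacing finitely many fibers with sets of the form $U\cup V$ or $V\cup\{z\}$, where $z\in\mathbb N$. These candidates are never edited.

In each round, give a fresh prompt $f$ and set $\mathcal M_1f=V$. Call the answer a *dissent* unless it proposes an output in $V$. After a dissent, choose a fresh $z$ and *repair* the two maps by setting

$$
\mathcal M_*f=\mathcal M_1f=V\cup\{z\},\qquad 
\mathcal M_*f'=\mathcal M_1f'=U\cup V
$$

for every earlier prompt $f'$ at which they still differ.

We check the conditions of Lemma 2. A repaired fiber is never edited again. The fiber $\mathcal M_1f$ is unobserved when it is set to $V$, because $f$ is fresh. The fiber $\mathcal M_*f$ is still unobserved when it is set to $V\cup\{z\}$, because the ground truth cannot be observed between a prompt and its answer. All other edits only add outputs:

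- In case (a) every answer is a dissent, so the only additions are the untested pairs $(f,z)$. They go into $\mathcal M_1$, which is not observed actively.
- In case (b) nothing is tested and every fiber is infinite.

Each map has at most one empty fiber at all times and in the limit, so all graphs are infinite. Hence Lemma 2 applies. The limit maps lie in the required class, and every prompt is allowed because $\mathcal M_*$ has no empty fiber.

*If there are infinitely many dissents,* every prompt is eventually repaired, so $\mathcal M_*=\mathcal M_1$ in the limit. A dissent proposes neither an element of $V$ nor the fresh number $z$ chosen after it, so every dissent is wrong.

*If there are finitely many,* only finitely many fibers of $\mathcal M_*$ are edited, so it appears among $\mathcal M_2,\mathcal M_3,\ldots$. The algorithm either stalls or eventually always proposes an element of $V$ at a prompt whose true fiber is $U$.

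In both cases it loses on a realizable instance. $\square$

## D Proof of the verification theorem

**Part I: The first unrefuted candidate.** Now say that $(f,g)$ *refutes* $j$ if

$$
a_j(f)=g\notin\mathcal M_*f,\qquad\text{or}\qquad a_j(f)=\perp\ \text{ and }\ g\in\mathcal M_*f.
$$

Lemma 1 lets us decide this. Reading $\perp$ as "empty," no pair refutes $j$ exactly when $a_j(f)$ is a correct answer for every $f$. In particular, no pair refutes $j_*$.

Select $j$ as in Appendix B, Part I, and answer the prompt $f$ according to $a_j(f)$. As shown there, the selection settles on an index that no pair refutes. All later answers are correct.

**Part II: The same two adversaries.** Suppose the criterion of Theorem 3 fails. If that of Theorem 2 also fails, the second adversary works unchanged. The answer "empty" counts as a dissent, and it is wrong because $\mathcal M_*$ has no empty fiber.

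Otherwise the candidates are evaluable and checkable, while the ground truth is not checkable. By Definition 1 the class is finite-output and the ground truth is passive. Run the first adversary in its first row, with graphs $S\times\{1\}$. Always give the current hole as the prompt, and let a dissent now mean the answer "empty." Lemma 2 and realizability hold as before.

*If there are infinitely many dissents,* every hole is filled, so every dissent is wrong.

*If there are finitely many,* the algorithm stalls or eventually always answers "nonempty" at the last hole, whose fiber is empty. $\square$
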